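\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\Prob{\mathbb{P}}
\def\Err{\mathcal{E}}
\def\V{\mathcal{V}}
\def\vol{{\rm vol}}

\begin{document}

\title{On Noise Amplification and Exceptional Data for Regularization with a Gauge: a Universal Cubic Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}
Robust recovery with a linear rate holds at sharp solutions of a gauge minimization problem and may fail at unique ones. We determine how often and how badly it fails under random measurements, with no structural assumption on the gauge. The solution mapping is differentiable at almost every datum. The singular values of its tangential derivative have one explicit distribution for all polyhedral gauges, and every other gauge is dominated by this distribution in convex order. At every noise level, the probability that the worst noise is amplified by a factor $t$ is $O(t^{-3})$, and the exponent $3$ is optimal. For almost every matrix with $m$ rows, the unit data whose recovery rate is no better than $\delta^\alpha$ form a set of Hausdorff dimension at most $\min\{m-4+3\alpha,\ m+1-2/\alpha\}$. For a typical norm this bound is attained, and no matrix does better. Applications to polyhedral norms, the nuclear norm, analysis regularizers and conic gauges are given.

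\section{Introduction}
Let $A\in\R^{m\times n}$ have rank $m$, where $2\le m<n$, and let $b_0\in\R^m$. Among the solutions of $Ax=b_0$, a signal $x_0$ is selected by solving
$$\min_x J(x)\;\;\mbox{ s.t. }\;\;Ax=b_0,\leqno(P_J)$$
where $J$ is a gauge, such as the $\ell_1$ norm, a sorted $\ell_1$ norm, the $\ell_1/\ell_2$ norm or the nuclear norm. If only
\begin{equation}\label{noise}
b=Ax_0+\omega,\qquad\|\omega\|\le\delta,
\end{equation}
is observed, one solves instead the Morozov problem
\begin{equation}\label{mor}
\min_xJ(x)\;\;\mbox{ s.t. }\;\;\|Ax-b\|\le\delta,
\end{equation}
or the Tikhonov problem
\begin{equation}\label{tik}
\min_x\tfrac12\|Ax-b\|^2+\mu J(x)
\end{equation}
with $\mu$ proportional to $\delta$. The basic question is how the distance from their solutions to $x_0$ compares with $\delta$.

For the $\ell_1$ norm, uniqueness of the solution gives an error $O(\delta)$ \cite{GHS}. For a general regularizer, this linear rate follows from sharpness \cite{CRPW,FNT}. He, Kan and Song \cite{HKS} viewed the solutions of $(P_J)$ as multipliers of the dual problem and characterized three properties: uniqueness, isolated calmness of certain solution mappings, and sharpness (see also \cite{FNP}). They derive a linear rate from the last one. Sharpness is restrictive, since a solution at which $J$ is differentiable is never sharp.

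Nghia, Pham and Vo \cite{NPV} then proved that the linear rate is equivalent to
\begin{equation}\label{npv}
{\rm Ker}A\cap T_{\partial J^*({\rm Im}A^T)}(x_0)=\{0\},
\end{equation}
which can hold without sharpness and can fail at a unique solution. Recently, \cite{NPVV} showed that (\ref{npv}) also characterizes isolated calmness with respect to $b_0$, and studied an example with a slower rate. These criteria treat one solution at a time. They do not say how many data violate (\ref{npv}), which rates occur there, or how large the constant in $O(\delta)$ is elsewhere.

Geometrically, the solutions with $J(x)=1$ form the shadow boundary of the unit ball of $J$ in the direction ${\rm Ker}A$. The theorems of Ewald, Larman and Rogers \cite{ELR} and Zalgaller \cite{Zal} imply that, for almost every $A$, the solution is unique for all data. The mean length and the rectifiability of shadow boundaries are studied in \cite{Ste,Jot}, and their H\"older regularity under smoothness and uniform convexity in \cite{IN}.

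In this paper we answer the three questions above for an arbitrary gauge that is finite and positive off the origin. Let $A$ be a uniformly distributed matrix with orthonormal rows.
\begin{itemize}
\item The linear rate holds at almost every datum. All polyhedral gauges have exactly the same distribution of tangential sensitivity, and they are the worst case. In particular, the mean square amplification per tangential direction is at most $n-m+1$ (Theorem \ref{law}).
\item For every datum and every $\delta$, the worst-case error exceeds $t\delta$ with probability at most $Ct^{-3}$. The exponent is optimal (Theorem \ref{cubic}).
\item The data whose rate is no better than $\delta^\alpha$ have codimension at least
$$\max\{3(1-\alpha),\ 2(1-\alpha)/\alpha\}.$$
This function does not depend on $m$ or $n$, changes form at $\alpha=2/3$, and is attained by typical norms (Theorems \ref{upper} and \ref{lower}).
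\end{itemize}

Section 2 collects notation and three auxiliary lemmas. Section 3 contains the main results. Section 4 gives applications, including gauges that have a kernel or take infinite values, and Section 5 concludes.

\section{Preliminaries}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $\mathbb B$ for the Euclidean unit ball and $B_t(a)=a+t\mathbb B$. The orthogonal projection onto $E$ is $P_E$. A standard Gaussian matrix has independent $N(0,1)$ entries. Let $N_\delta(X)$ be the least number of open balls of radius $\delta$ that cover $X$. Hausdorff dimension is denoted by $\dim$ and Hausdorff content by $\mathcal H^s_\infty$, with $\mathcal H^0_\infty(X)=1$ for $X\ne\emptyset$. We use Rademacher's theorem and the area formula \cite{EG}. We also use the fact that a set carrying a probability measure $\mu$ with finite energy $I_s(\mu)=\iint\|a-a'\|^{-s}d\mu\,d\mu$ has dimension at least $s$ \cite{Mat}.

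A gauge is a nonnegative, convex, positively homogeneous function vanishing at $0$. Put $B=\{J\le1\}$, with polar $B^o$. Except in Section 4.3, we assume that for some $R\ge1$
\begin{equation}\label{R}
R^{-1}\|x\|\le J(x)\le R\|x\|\quad\mbox{for all }x.
\end{equation}
Then $B,B^o\subset R\mathbb B$. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $n$ and $R$.

Let $S_A(b)$ and $\varphi_A(b)$ be the solution set and the value of $(P_J)$ with datum $b$. The conditions
\begin{equation}\label{kkt}
Ax=b,\qquad A^Ty\in\partial J(x)=\{z\in B^o\colon\langle z,x\rangle=J(x)\}
\end{equation}
hold exactly when $x\in S_A(b)$ and $y$ solves the dual problem $\max\{\langle y,b\rangle\colon A^Ty\in B^o\}$; see \cite{HKS}. So the pairs $(x,y)$ satisfying (\ref{kkt}) form a nonempty compact convex set, and $\langle y,b\rangle=J(x)$. Define the worst-case error and the recovery exponent by
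$$\Err_A(b,\delta)=\max\{\|x-x'\|\colon x\in S_A(b),\ x'\in S_A(b'),\ \|b'-b\|\le\delta\},$$
$$\alpha_A(b)=\liminf_{\delta\downarrow0}\frac{\log\Err_A(b,\delta)}{\log\delta}.$$

Let $\V=\{A\colon AA^T=I\}$, with its uniform probability. For $A$ of rank $m$, put $\bar A=(AA^T)^{-1/2}A\in\V$. Then
\begin{equation}\label{white}
S_A(b)=S_{\bar A}\big((AA^T)^{-1/2}b\big).
\end{equation}
If $A$ is standard Gaussian, $\bar A$ is uniform and independent of $AA^T$. Hence statements about exponents for almost every $A\in\V$ hold for almost every $A\in\R^{m\times n}$. For $A\in\V$, the gauge $\varphi_A$ has unit ball $AB$ and satisfies (\ref{R}).

The first lemma shows that $\Err_A$ bounds the errors of (\ref{mor}) and (\ref{tik}), and that $\alpha_A(b_0)$ is exactly the worst-case exponent of (\ref{mor}).

\begin{lem}\label{reg}
Let $A\in\V$, $b_0\ne0$ and $x_0\in S_A(b_0)$.\\
{\rm(i)} If $\|b-b_0\|\le\delta$, then solutions $x^\delta$ of (\ref{mor}) and $x^\mu$ of (\ref{tik}) satisfy
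$$\|x^\delta-x_0\|\le\Err_A(b_0,2\delta),\qquad\|x^\mu-x_0\|\le\Err_A(b_0,\delta+R\mu).$$
{\rm(ii)} Let $\delta$ be small, $\|b'-b_0\|\le\delta$ and $x'\in S_A(b')$. Put $\delta'=(1+2R^2)^2\delta$. Then $x'$ lies within $C\delta$ of a solution of (\ref{mor}) at noise level $\delta'$, for some $b$ with $\|b-b_0\|\le\delta'$.
\end{lem}
{\it Proof} (i) Both solutions satisfy $x\in S_A(Ax)$. Also $A^T(b-Ax^\mu)\in\mu B^o$, so $\|b-Ax^\mu\|\le R\mu$.

(ii) Take a dual solution $y$ for $b'$ and put $\hat y=y/\|y\|$. Then $\langle\hat y,b'\rangle\ge\|b'\|/R^2$. Let $\lambda=1-2R^2\delta/\|b'\|$ and $u=\lambda b'-b_0$. We have $\langle u,\hat y\rangle\le-\delta$ and $\|u\|^2\le\delta\delta'$, so $b=\lambda b'+\delta'\hat y$ satisfies $\|b-b_0\|\le\delta'$. If $\|Ax-b\|\le\delta'$, then $J(x)\ge\langle y,Ax\rangle\ge\langle y,\lambda b'\rangle=J(\lambda x')$. Thus $\lambda x'$ is the required solution. \qed

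\medskip
Throughout, $\Theta$ denotes the upper left $(m-1)\times(m+1)$ corner of a Haar orthogonal matrix of order $n+1$, and $\Theta^\dagger$ is its Moore--Penrose inverse. Part (i) of the next lemma adapts an argument of Sankar, Spielman and Teng \cite{SST}.

\begin{lem}\label{gauss}
Let $M=M_0+\Gamma$ be a square matrix of order $m-1$, with $M_0$ fixed and $\Gamma$ standard Gaussian. Let $\hat\Prob$ be the law of $M$ reweighted proportionally to $\det(M)^2$.\\
{\rm(i)} $\hat\Prob(\|M^{-1}\|\ge t\sqrt m)\le t^{-3}$ for all $t>0$.\\
{\rm(ii)} Let $M_0=0$ and let $\Gamma'$ be an independent standard Gaussian $(m-1)\times(n-m)$ matrix. Under $\hat\Prob$, the singular values of $M^{-1}[M,\Gamma']$ are distributed as those of $\Theta^\dagger$. Moreover,
$$\E\|\Theta^\dagger\|_F^2=(m-1)(n-m+1),\qquad\Prob(\|\Theta^\dagger\|>t)\ge ct^{-3}\quad(t\ge1).$$
\end{lem}
{\it Proof} (i) Let $u$ be a unit vector; after a rotation, $u=e_1$. Then $\|M^{-1}u\|=1/|g|$, where $g$ is the signed distance from the first row to the span of the others. Given the other rows, $g$ is normal with variance one and $\det(M)^2$ is proportional to $g^2$. Hence
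$$\hat\Prob(|g|\le\epsilon)\le\frac{2\epsilon^3}{3\sqrt{2\pi}}<0.3\,\epsilon^3.$$
Let $\gamma\in\R^{m-1}$ be an independent standard Gaussian vector. Since $\E\|\gamma\|^4\le m^2$, the event $\|M^{-1}\gamma\|\ge t\sqrt m$ has probability at most $0.3\,t^{-3}$. Given $M$, the event $\|M^{-1}\gamma\|\ge\|M^{-1}\|$ has probability at least $\Prob(|N(0,1)|\ge1)>0.3$. This proves (i).

(ii) Multiplying a Wishart density by the determinant adds two degrees of freedom. So $MM^T$ is distributed as $\Gamma_1\Gamma_1^T$, with $\Gamma_1$ standard Gaussian of size $(m-1)\times(m+1)$. The squared singular values of $M^{-1}[M,\Gamma']$ are the eigenvalues of $(MM^T)^{-1}(MM^T+\Gamma'\Gamma'^T)$, and $\Theta$ is distributed as $(\Gamma_1\Gamma_1^T+\Gamma'\Gamma'^T)^{-1/2}\Gamma_1$. This gives the first claim. Now $g$ has density $g^2e^{-g^2/2}/\sqrt{2\pi}$, so $g^{-2}$ has mean one and $\hat\Prob(|g|<\epsilon)\ge c\epsilon^3$ for $\epsilon\le1$. Apply these two facts to the columns of $M^{-1}\Gamma'$. \qed

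\medskip
The last lemma is a simple case of mass transference \cite{BV,KR}. Let $0<s\le m-1$. An {\it $(\ell,s)$-plate} is a compact subset of the unit sphere of $\R^m$ whose relative interior carries a probability measure $\nu$ with bounded density and
$$\nu(B_t(a))\le t^s/\ell^{m-1}\quad\mbox{for all }a\mbox{ and }t>0.$$

\begin{lem}\label{cantor}
Let $\ell_j\to0$. Suppose that each ball of radius $\ell_j$ in the sphere contains an $(\ell_j,s)$-plate lying in a set $U_j$. Then $\dim(\limsup_jU_j)\ge s$.
\end{lem}
{\it Proof} Fix $0<s'<s$. Let $\mu$ be a probability measure with bounded density, carried by the interior of a compact set $F$. Take a maximal $\ell_j$-separated set $\{a_i\}$ in the sphere, with Voronoi cells $V_i$. Keep the indices whose spherical ball of radius $\ell_j$ about $a_i$ lies in $F$, and choose in each such ball a plate in $U_j$, with measure $\nu_i$. Let $F'$ be the union of these plates and $\mu'$ the normalization of $\sum\mu(V_i)\nu_i$.

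As $j\to\infty$, $\mu'$ tends weakly to $\mu$. Also $\mu'(B_t(a))\le C_\mu t^s$ for all large $j$. Indeed, $\mu(V_i)=O(\ell_j^{m-1})$, and a ball of radius $t$ meets $O(1+(t/\ell_j)^{m-1})$ plates. Therefore $I_{s'}(\mu')\to I_{s'}(\mu)$.

Starting with the whole sphere, repeat this step with indices tending to infinity, so that the energy increases by at most $2^{-k}$ at step $k$. A weak limit has finite $s'$-energy and is supported on the intersection of the nested compact sets. This intersection lies in $\limsup U_j$. \qed

\section{Noise Amplification and Exceptional Data for Regularization with a Gauge}
We first use the primal--dual pair, rather than the datum, as the variable of integration. For $\xi\in\R^n$, let $z=z(\xi)$ be the projection of $\xi$ onto $B^o$ and let $x=x(\xi)=\xi-z(\xi)$. This parametrizes the graph of $\partial J$ bijectively. For almost every $\xi$, the derivative $Q$ of $x(\cdot)$ exists and is symmetric, with eigenvalues $q_i\in[0,1]$. Since $x(\xi+tx)=(1+t)x$ for $t>-1$, we have $Qx=x$.

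Choose an orthonormal eigenbasis of $Q$, containing $x/\|x\|$ if $x\neq0$. For a set $I$ of $m$ indices, let $L_I$ be the span of the corresponding eigenvectors and $A_I=A|_{L_I}$. Put
$$q_I=\prod_{i\in I}q_i\prod_{i\notin I}(1-q_i),\qquad\Delta=\sum_Iq_I\det(A_I)^2.$$
We call $S_A$ differentiable at $b$, with derivative $S_A'(b)$, if $S_A(b)=\{x\}$ and $x'=x+S_A'(b)(b'-b)+o(\|b'-b\|)$ uniformly over $x'\in S_A(b')$. In that case $\Err_A(b,\delta)/\delta\to\|S_A'(b)\|$, so recovery has a linear rate.

\begin{lem}\label{rice}
{\rm(i)} For almost every $(A,b)$, the pair $(x,y)$ in (\ref{kkt}) is unique and $S_A$ is differentiable at $b$. At $\xi=x+A^Ty$, the matrix $Q$ exists, $\Delta>0$, and
\begin{equation}\label{avg}
S_A'(b)=\Delta^{-1}\sum_{\det A_I\ne0}q_I\det(A_I)^2A_I^{-1}.
\end{equation}
{\rm(ii)} If $A$ is standard Gaussian and $\Phi\ge0$ is measurable, then
\begin{equation}\label{kr}
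\E\int\Phi(A,b)\,db=\iint p_y(z)\,\E_G\big[\Delta\,\Phi(A,Ax)\big]\,d\xi\,dy.
\end{equation}
On the right, $p_y$ is the density of $N(0,\|y\|^2I)$, $G\colon\R^n\to y^\perp$ is standard Gaussian, and $A=yz^T/\|y\|^2+G$.
\end{lem}
{\it Proof} System (\ref{kkt}) reads $(z(\xi)-A^Ty,\,Ax(\xi))=(0,b)$. Where $Q$ exists, its derivative in $(\xi,y)$ is
$$K=\begin{pmatrix}I-Q&-A^T\\AQ&0\end{pmatrix}.$$
If $0<q_i<1$ for all $i$, put $H=Q(I-Q)^{-1}$. Then $\det K=\det(I-Q)\det(AHA^T)=\Delta$ by the Cauchy--Binet formula. By continuity, $\det K=\Delta$ for every $Q$.

Suppose that $(\xi,y)$ solves the system, $Q$ exists and $\Delta>0$. This solution is isolated, and hence unique because the solution set is convex. Solutions for data $b'\to b$ are bounded, so they converge to $(\xi,y)$. Linearizing shows that $S_A$ is differentiable at $b$, with $S_A'(b)u=Q\zeta$, where $K(\zeta,\eta)=(0,u)$. For $0<q_i<1$, this linear map is $HA^T(AHA^T)^{-1}$. Differentiating the Cauchy--Binet expansion of $\det(AHA^T)$ with respect to $A$ gives (\ref{avg}). The identity extends by continuity to every $Q$ with $\Delta>0$.

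On the set $y_m\ne0$, take $\xi$, $y$ and the first $m-1$ rows $A'$ of $A$ as free variables. The equation $A^Ty=z(\xi)$ determines the last row $a$. The map $(\xi,y,A')\mapsto(A,b)$, with $b=Ax(\xi)$, is locally Lipschitz between spaces of the same dimension. With $A'$ fixed,
$$y_m\,da=(I-Q)\,d\xi-A^Tdy,\qquad db=AQ\,d\xi+\langle da,x\rangle e_m.$$
So its Jacobian is $|y_m|^{-n}\Delta$. The same holds on each set $y_i\ne0$. By the area formula, the points with $y\ne0$ at which $y_m=0$, or $Q$ does not exist, or $\Delta=0$, have a null image. Every $(A,b)$ with $A$ of rank $m$ and $b\ne0$ has a solution with $y\ne0$. This proves (i).

The map has multiplicity one almost everywhere, so the area formula also gives (\ref{kr}). Indeed, $|y_m|^{-n}$ times the Gaussian density of $A$ is the joint density of $(A',A^Ty)$. The law of $A$ given $A^Ty=z$ is that of $yz^T/\|y\|^2+G$. \qed

\medskip
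By homogeneity, $S_A'(b)b=x$. Since $\langle y,b\rangle>0$, the rest of the derivative is determined by
$$T_A(b):=S_A'(b)|_{y^\perp}.$$
We call $T_A(b)$ the {\it tangential derivative}, because $y^\perp$ is tangent to the level set of $\varphi_A$.

Fix $(\xi,y)$ in (\ref{kr}) with $x\ne0$. If $q_I>0$, then $x\in L_I$. As $\langle z,x\rangle>0$, the space $U_I=L_I\cap z^\perp$ has dimension $m-1$. On $U_I$, the map $A$ equals $G_I:=G|_{U_I}$ and takes values in $y^\perp$. Thus $A_I$ is block triangular, and
\begin{equation}\label{mix}
\Delta=\sum_Iw_I\det(G_I)^2,\qquad T_A(Ax)=\Delta^{-1}\sum_Iw_I\det(G_I)^2G_I^{-1},
\end{equation}
where the weights $w_I=q_I\|P_{L_I}z\|^2/\|y\|^2$ do not depend on $G$.

Let $\Prob_J$ be the probability on $\{(A,b)\colon A\in\V,\ b\in AB\}$ proportional to the product of the uniform measure and Lebesgue measure. Write $\E_J$ for its expectation.

\begin{thm}\label{law}
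Let $\Psi\ge0$ be a convex function on $\R^{n\times(m-1)}$ that depends only on the singular values. With $\Theta^\dagger$ padded by zero rows,
$$\E_J\Psi(T_A(b))\le\E\Psi(\Theta^\dagger).$$
If $J$ is polyhedral, the singular values of $T_A(b)$ under $\Prob_J$ are distributed exactly as those of $\Theta^\dagger$. In particular,
$$\E_J\|T_A(b)\|_F^2\le(m-1)(n-m+1),$$
with equality for every polyhedral gauge.
\end{thm}
{\it Proof} Let $A$ be standard Gaussian. By (\ref{white}), the tangential derivative for $\bar A$ has the same singular values as
$$D=S_A'(b)A\big|_{{\rm Im}A^T\cap z^\perp}.$$
The change of datum in (\ref{white}) has Jacobian $\det(AA^T)^{1/2}$, which is independent of $\bar A$. Therefore
\begin{equation}\label{ratio}
\E_J\Psi(T)=\E\int_{AB}\Psi(D)\,db\ \Big/\ \E\int_{AB}db.
\end{equation}
Apply (\ref{kr}) to both integrals. The condition $b\in AB$ becomes $J(x(\xi))\le1$ and does not involve $G$.

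On $z^\perp$ we have $A=G$, and ${\rm Im}A^T\cap z^\perp$ is the row space of $G|_{z^\perp}$. Let $D_I$ be the restriction of $G_I^{-1}G$ to this row space. By (\ref{mix}) and convexity,
\begin{equation}\label{jensen}
\Delta\,\Psi(D)\le\sum_Iw_I\det(G_I)^2\,\Psi(D_I).
\end{equation}
Split $z^\perp$ into $U_I$ and its orthogonal complement, so that $G|_{z^\perp}=[G_I,\Gamma']$. Then $D_I$ has the singular values of $G_I^{-1}[G_I,\Gamma']$. By Lemma \ref{gauss}(ii), the right side of (\ref{jensen}) has expectation $\E\Psi(\Theta^\dagger)\,\E_G\Delta$. Integrating in $(\xi,y)$ and using (\ref{ratio}) proves the inequality.

If $J$ is polyhedral, $Q$ is an orthogonal projection for almost every $\xi$, so at most one $w_I$ is positive. Then (\ref{jensen}) is an equality for every measurable function of the singular values. \qed

\medskip
\noindent{\bf Remark 3.1.} Formula (\ref{kr}) is of Kac--Rice type \cite{AW}. The averaging identity behind (\ref{avg}) is classical for weighted least squares \cite{BT}, and the factor $n-m+1$ also occurs in volume sampling \cite{DW}. For $m=2$ and $n=3$ we have $\E\|\Theta^\dagger\|=4/\pi$. This is the ratio of the mean length of the shadow boundaries of a polytope to the mean perimeter of its shadows; compare \cite{Ste}.

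\medskip
The same formula applies to the observation model (\ref{noise}). The resulting constant does not depend on $n$, the gauge, the signal or the noise level.

\begin{thm}\label{signal}
Let $A$ be standard Gaussian, $x_0\in\R^n$ and $b=Ax_0+\omega$, where $\omega$ is independent of $A$ and has a density. Let $(x,y)$ solve (\ref{kkt}), and let $\kappa$ be the absolute value of the cosine of the angle between $x-x_0$ and $A^Ty$. Then $S_A$ is almost surely differentiable at $b$, and
$$\Prob\big(\kappa\|T_A(b)\|\ge t\sqrt m\big)\le\frac{27}{8t^3}\quad\mbox{for all }t>0.$$
\end{thm}
{\it Proof} The pair $(A,b)$ has a density, so Lemma \ref{rice}(i) applies. Let $p$ be the density of $\omega$, and put $h=x-x_0$ and $X=\kappa\|T_A(b)\|/\sqrt m$. For $a>0$, use (\ref{kr}) with $\Phi=p(b-Ax_0)(X-a)_+$.

Fix $(\xi,y)$ with $\kappa>0$ and condition on $Gh$, which determines $p(Ah)$. Since $U_I\subset z^\perp$, we have $\|P_{h^\perp}u\|\ge\kappa\|u\|$ on $U_I$. Hence $G_I=MP_{h^\perp}|_{U_I}$, where $M$ is, conditionally, a standard Gaussian map on $P_{h^\perp}U_I$ plus a fixed map. Moreover, $\kappa\|G_I^{-1}\|\le\|M^{-1}\|$, and $\det(G_I)^2$ is a fixed multiple of $\det(M)^2$. By (\ref{mix}), convexity and Lemma \ref{gauss}(i),
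$$\E_G[\Delta\,p(Ah)(X-a)_+]\le\Big(\int_a^\infty s^{-3}ds\Big)\E_G[\Delta\,p(Ah)].$$
This is trivial when $\kappa=0$. Integration gives $\E(X-a)_+\le1/(2a^2)$. Take $a=2t/3$ and apply Markov's inequality. \qed

\medskip
A derivative at one datum does not control the worst noise of a given positive size. For that we need to cover the set of unstable data. The cells in the next proof are Macbeath regions, and their use to count directions comes from \cite{ELR}. We place them at a depth determined by second differences of the gauge. This makes their total volume $O(\delta^2)$ and makes each cell thin in two directions.

\begin{lem}\label{cover}
Let $f$ be a gauge on $\R^{m+1}$ satisfying (\ref{R}), $0<\delta\le1/(6R)$ and $r\ge2\delta$. For a unit vector $v$, put
$$\Sigma(v)=\{x\colon f(x)=1\le f(x+tv)\mbox{ for all }t\in\R\},$$
$$X(v)=\{P_{v^\perp}x\colon x,x'\in\Sigma(v),\ \|P_{v^\perp}(x-x')\|\le\delta,\ r\le\|x-x'\|\le2r\}.$$
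For almost every $v$, the set $X(v)$ is covered by $k(v)$ sets $Y$ with ${\rm diam}\,Y\le Cr$ and $N_\delta(Y)\le C(r/\delta)^{m-2}$. The mean of $k$ over the sphere is at most $C\delta^2r^{-m-1}$.
\end{lem}
{\it Proof} Here $B=\{f\le1\}$. Define
$$F_\delta(p)=\max_{\|e\|\le\delta}\tfrac12\big(f(p+e)+f(p-e)\big),\qquad W=\{q\colon f(q)\le1\le F_{2\delta}(q)\}.$$

{\it Step 1: $\vol(W)\le C\delta^2$.} For $z\in\partial f(q)$, the function $e\mapsto f(q+e)-f(q)-\langle z,e\rangle$ is convex and nonnegative. Its maximum on $4\delta\mathbb B$ is therefore at most $2^{m+1}$ times its mean on $8\delta\mathbb B$. If $\chi$ is the uniform density on $8\delta\mathbb B$, this gives $F_{4\delta}-f\le2^{m+1}(f*\chi-f)$. Take a smooth compactly supported $\psi\ge0$ equal to one on $2R\mathbb B$. Then
$$\int_{2B}(F_{4\delta}-f)\le C\int\psi\,(f*\chi-f)=C\int f\,(\psi*\chi-\psi)\le C\delta^2.$$
For $\lambda\in[1,2]$, homogeneity gives $\lambda W\subset\{f\le\lambda\le F_{4\delta}\}$. Hence
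$$\vol(W)\le\int_1^2\vol(\lambda W)\,d\lambda\le\int_{2B}(F_{4\delta}-f)\le C\delta^2.$$

{\it Step 2: the cells.} Put $\mathcal P=\{p\colon f(p)<1=F_\delta(p)\}$ and
$$D(p)=\{h\colon\|h\|\le r,\ p+h\in B,\ p-h\in B\}.$$
For $p\in\mathcal P$ and $h\in D(p)$, convexity gives $1=F_\delta(p)\le\frac12(F_{2\delta}(p+h)+f(p-h))$. So $p+D(p)\subset W$. Choose a maximal family of disjoint sets $p_i+\frac12D(p_i)$ with $p_i\in\mathcal P$. These sets have positive volume, so the family is countable, and
\begin{equation}\label{sumvol}
\sum_i\vol(D(p_i))\le C\delta^2.
\end{equation}
For each $p\in\mathcal P$ there are $i$, $a\in D(p)$ and $a_i\in D(p_i)$ with $p+a/2=p_i+a_i/2$. If $h\in D(p)$, then
$$p_i\pm h/3=\tfrac13\big[(p+a)+(p\pm h)+(p_i-a_i)\big]\in B.$$
It follows that
\begin{equation}\label{engulf}
D(p)\subset3D(p_i),\qquad p+D(p)\subset p_i+5D(p_i).
\end{equation}

{\it Step 3: for $p\in\mathcal P$, the set $D(p)$ lies within $C\delta$ of a subspace of dimension $m-1$.} Let $e$ attain $F_\delta(p)$, take $z_\pm\in\partial f(p\pm e)$, and put $s_\pm=1-\langle z_\pm,p\rangle>0$. Then
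$$s_++s_-=\langle z_+-z_-,e\rangle\le\delta\|z_+-z_-\|\le2R\delta.$$
In particular $z_+\ne z_-$. Let $w=(z_+-z_-)/\|z_+-z_-\|$. For $h\in D(p)$ we have $|\langle z_\pm,h\rangle|\le s_\pm$, and so
$$|\langle w,h\rangle|\le\delta,\qquad|\langle z_+,h\rangle|\le2R\delta.$$
Also $|\langle w,p\rangle|\le\delta$, so $\langle P_{w^\perp}z_+,p\rangle\ge1-3R\delta\ge\frac12$. Thus $\|P_{w^\perp}z_+\|\ge1/(2R)$, and $\{w,z_+\}^\perp$ is the required subspace.

{\it Step 4: an unstable pair determines a cell.} Let $x,x'$ be as in the definition of $X(v)$. Write $x-x'=tv+e$ with $\|e\|\le\delta$ and $|t|\ge r/2$, and put $p_0=(x+x')/2$. Since $p_0+e/2=x-tv/2$ and $p_0-e/2=x'+tv/2$, we have $f(p_0\pm e/2)\ge1$. Hence $F_\delta(p_0)\ge1>F_\delta(0)$.

Choose $\lambda\in(0,1]$ such that $p=\lambda p_0$ satisfies $F_\delta(p)=1$. As $F_\delta\le f+R\delta$, we have $\lambda\ge1-R\delta$. The two numbers $f(p\pm\lambda e/2)$ are at least $\lambda$ and sum to at most $2$. So each is at most $2-\lambda$. The point $p+\lambda tv/4$ is the midpoint of $\lambda x$ and $p-\lambda e/2$, and hence belongs to $B$. Likewise $p-\lambda tv/4\in B$. Therefore
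\begin{equation}\label{chord}
(r/16)v\in D(p),\qquad\lambda x\in p+D(p).
\end{equation}
If $f(p)=1$, then $F_\delta(p)=f(p)$ and $f$ is affine near $p$. By (\ref{chord}), $v$ is then parallel to a facet of $B$. There are countably many facets, so such $v$ form a null set. For all other $v$ we have $p\in\mathcal P$.

{\it Step 5: counting.} Let $k(v)$ be the number of indices with $(r/48)v\in D(p_i)$. For a fixed $i$, these directions have measure at most $Cr^{-m-1}\vol(D(p_i))$. So (\ref{sumvol}) bounds the mean of $k$ as claimed. By (\ref{engulf}) and (\ref{chord}), $X(v)$ is covered by the corresponding sets
$$Y=P_{v^\perp}\big(p_i+5D(p_i)+R^2\delta\mathbb B\big),$$
which have diameter at most $Cr$. Let $L$ be the subspace from Step 3 for $p_i$. The distance from $v$ to $L$ is at most $C\delta/r$, so $P_{v^\perp}|_L$ has a singular value at most $C\delta/r$. Hence $Y$ lies within $C\delta$ of an affine space of dimension at most $m-2$, and $N_\delta(Y)\le C(r/\delta)^{m-2}$. \qed

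\medskip
For $A\in\V$, let $X_A(r,\delta)$ be the set of $b$ with $\varphi_A(b)=1$ for which there are $b'$, $x\in S_A(b)$ and $x'\in S_A(b')$ with
$$\varphi_A(b')=1,\qquad\|b-b'\|\le\delta,\qquad\|x-x'\|\ge r.$$
These sets, like the sets $X(v)$, are compact and depend upper semicontinuously on their parameters. Their covering numbers and contents are therefore measurable.

\begin{prop}\label{count}
Let $A$ be uniform on $\V$, $\delta\le1/(6R)$, $r\ge2\sqrt n\,\delta$ and $0\le s\le m$. Then
$$\E N_\delta(X_A(r,\delta))\le C\delta^{4-m}r^{-3},\qquad\E\mathcal H^s_\infty(X_A(r,\delta))\le C\delta^2r^{s-m-1}.$$
\end{prop}
{\it Proof} Complete $A$ to a Haar orthogonal matrix by rows $v_1,\dots,v_{n-m}$, and put $E_j={\rm Im}A^T+\R v_j$. Given $E_j$, the vector $v_j$ is uniform on its unit sphere. The gauge $f_j$ on $E_j$ with unit ball $P_{E_j}B$ satisfies (\ref{R}).

Let $b,b',x,x'$ be as in the definition of $X_A(r,\delta)$. Both $P_{E_j}x$ and $P_{E_j}x'$ belong to the set $\Sigma(v_j)$ of $f_j$, and their projections along $v_j$ are $A^Tb$ and $A^Tb'$. For some $j$ we have $\|P_{E_j}(x-x')\|\ge r/\sqrt n$. So $A^TX_A(r,\delta)$ is covered by the sets $X(v_j)$ at the scales $r_i=2^ir/\sqrt n$, $i\ge0$. By Lemma \ref{cover}, the two expectations are at most
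$$C\sum_i\delta^2r_i^{-m-1}(r_i/\delta)^{m-2}\quad\mbox{and}\quad C\sum_i\delta^2r_i^{s-m-1}.$$
Summing these geometric series proves the claim. \qed

\medskip
Dividing each datum and its solution by the optimal value relates $\Err_A$ to these sets. Since $\varphi_A$ satisfies (\ref{R}), there are constants $\delta_1,C_1$ such that, for $\|b\|=1$, $\delta\le\delta_1$ and $r\ge C_1\delta$,
\begin{equation}\label{incl}
\Err_A(b,\delta)\ge r\quad\Longrightarrow\quad b/\varphi_A(b)\in X_A(cr,C\delta).
\end{equation}
We choose $\delta_1$ small and $C_1$ large, so that Proposition \ref{count} applies to the set on the right.

\begin{thm}\label{cubic}
Let $A$ be uniform on $\V$. For all $b\in\R^m$, $\delta>0$ and $t>0$,
$$\Prob\big(\Err_A(b,\delta)\ge t\delta\big)\le Ct^{-3}.$$
If $J$ is polyhedral, $b\ne0$ and $t\ge1$, this probability is at least $ct^{-3}$ for all sufficiently small $\delta$.
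\end{thm}
{\it Proof} For the upper bound we may assume that $t$ is large. We always have $\Err_A(b,\delta)\le R^2(2\|b\|+\delta)$, so by homogeneity we may also assume $\|b\|=1$ and $\delta\le\delta_1$. By rotation invariance, $b$ may be taken uniform on the sphere and independent of $A$. Radial projection from $\{\varphi_A=1\}$ to the sphere is $C$-Lipschitz. By (\ref{incl}) and Proposition \ref{count}, the probability is at most
$$C\delta^{m-1}\cdot\delta^{4-m}(t\delta)^{-3}=Ct^{-3}.$$

For the lower bound, note that the law of $\|S_A'(b)\|$ is the same for all $b\ne0$, and that $R^{-1}\mathbb B\subset AB\subset R\mathbb B$. So Theorem \ref{law} and Lemma \ref{gauss}(ii) give
$$\Prob(\|S_A'(b)\|>t)\ge c\,\Prob_J(\|T_A(b)\|>t)\ge ct^{-3}.$$
Since $\Err_A(b,\delta)/\delta\to\|S_A'(b)\|$ almost surely, Fatou's lemma finishes the proof. \qed

\medskip
\noindent{\bf Remark 3.2.} For $1<p<3$, Theorem \ref{cubic} gives $(\E\,\Err_A(b,\delta)^p)^{1/p}\le C_p\delta$. By Lemma \ref{reg}, both (\ref{mor}) and (\ref{tik}) thus have a linear rate in $p$-th mean, even if the noise is chosen with knowledge of $A$. Moreover, $S_A\in W^{1,p}_{\rm loc}$ for almost every $A$. Indeed, by Fatou's lemma its difference quotients are bounded in $L^p(\mathbb B)$ along a sequence of steps tending to zero.

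\medskip
We turn to the data at which the linear rate fails. For $0<\alpha\le1$, put
$$Z_A(\alpha)=\{b\colon\|b\|=1,\ \alpha_A(b)\le\alpha\},\qquad d(\alpha)=\min\Big\{m-4+3\alpha,\ m+1-\frac2\alpha\Big\}.$$
The first term is the minimum for $\alpha\ge2/3$ and the second for $\alpha\le2/3$.

\begin{thm}\label{upper}
For almost every $A$, the following holds for all $\alpha\in(0,1]$. If $d(\alpha)\ge0$, then $\dim Z_A(\alpha)\le d(\alpha)$. If $d(\alpha)<0$, that is, if $\alpha<2/(m+1)$, then $Z_A(\alpha)$ is empty.
\end{thm}
{\it Proof} Let $A$ be uniform on $\V$. Fix rational numbers $\beta\in(0,1)$ and $s\in[0,m]$ with $s>d(\beta)$. For $\delta=2^{-j}$, put $X_j=X_A(c\delta^\beta,C\delta)$, with the constants of (\ref{incl}). For large $j$, Proposition \ref{count} gives
$$\E\mathcal H^s_\infty(X_j)\le C\min\{\delta^{s+4-m-3\beta},\ \delta^{2+\beta(s-m-1)}\}.$$
One of the two exponents is positive, so $\sum_j\mathcal H^s_\infty(X_j)<\infty$ almost surely. Then $\limsup X_j$ has dimension at most $s$, and it is empty if $s=0$.

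If $\alpha_A(b)<\beta$, monotonicity in $\delta$ gives $\Err_A(b,2^{-j})\ge2^{-j\beta}$ for infinitely many $j$. By (\ref{incl}), $b/\varphi_A(b)\in\limsup X_j$. There are countably many pairs $(\beta,s)$ and $d$ is continuous, so the theorem follows for $\alpha<1$. For $\alpha=1$ it is trivial. \qed

\medskip
To show that $d$ is optimal, we cut many small flat faces into a smooth unit ball. Fix $\alpha\in(2/(m+1),1)$. For small $\rho>0$, define $\theta$ and $\ell$ by
\begin{equation}\label{scales}
\theta=\rho^{1/\alpha-1},\qquad\ell^{m-1}=\rho^{m-1}\theta^{-2}\log^2\rho=\rho^{m+1-2/\alpha}\log^2\rho.
\end{equation}
As $\rho\to0$, we have $\theta\to0$, $\ell\to0$ and $\ell/\rho\to\infty$.

For $g\in O(n)$, put $W_g=g\,{\rm span}\{e_2,\dots,e_m\}$. Let $E_0={\rm span}\{e_1,\dots,e_{m-1},e_{m+1}\}$, and fix a small $c_1>0$. We say that $g$ {\it fits} an $m$-dimensional subspace $E$ if $g^{-1}E$ is the graph of a linear map $N\colon E_0\to E_0^\perp$ whose entries lie in the box
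\begin{equation}\label{box}
\theta\le N_{m,m+1}\le2\theta,\quad|N_{m1}|\le c_1\rho\theta,\quad|N_{i1}|\le c_1\rho\ \ (i\ge m+2),\quad|N_{ij}|\le1\mbox{ otherwise}.
\end{equation}

\begin{lem}\label{fit}
{\rm(i)} If $g$ fits $E$, then $E\cap W_g^\perp$ contains a vector within $Cc_1\rho$ of $ge_1$. The smallest singular value of $P_E|_{W_g}$ lies in $[c\theta,3\theta]$, and the other $m-2$ lie in $[c,1]$.\\
{\rm(ii)} Let $\Lambda\ge1$ and $c_2>0$. For all small $\rho$ there is a finite set $\mathcal G\subset O(n)$ with two properties. The points $\pm ge_1$, $g\in\mathcal G$, are $\Lambda\rho$-separated. For every $E$ and every unit vector $a\in E$, some $g\in\mathcal G$ fits $E$ and satisfies $\|ge_1-a\|\le c_2\ell$.
\end{lem}
{\it Proof} (i) Assume $g=I$. The required vector is $\zeta+N\zeta$, where $\zeta=e_1-(N_{m1}/N_{m,m+1})e_{m+1}$.

The vector $e_m-\sum_{j=2}^{m-1}N_{mj}e_j\in W_g$ has norm at least one and is within $3\theta$ of $e_m-N^Te_m\in E^\perp$. So the smallest singular value is at most $3\theta$. Since $N$ is bounded, $P_E$ is bounded below on $E_0$, which gives the claim on the other $m-2$ singular values. Finally, let $w\in W_g$. Pairing $w$ with $e_{m+1}+Ne_{m+1}\in E$ gives $\theta|w_m|\le C\|P_Ew\|$. As $w-w_me_m\in E_0$, we conclude that $\theta\|w\|\le C\|P_Ew\|$.

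(ii) Constants may now depend on $c_1,c_2,\Lambda$. Say that $g$ {\it fits $E$ well} if $N$ lies in the box concentric with (\ref{box}) and of half its size. The invariant measure of the Grassmannian has a positive continuous density in the coordinates $N$. So, for fixed $E$, these $g$ have Haar measure at least $c\rho^{n-m}\theta^2$.

By (i), each such $ge_1$ is within $\rho$ of the unit sphere of $E$. That sphere is covered by $C\rho^{1-m}$ balls of radius $\rho$, and the stabilizer of $E$ acts transitively on it. Hence, for every unit $a'\in E$, the set
$$\mathcal O(a')=\{g\colon g\mbox{ fits }E\mbox{ well},\ \|ge_1-a'\|\le2\rho\}$$
has measure at least $c\rho^{n-1}\theta^2$.

Take a Poisson process on $O(n)$ with intensity $\rho^{1-n}$ times Haar measure. Form $\mathcal G$ by deleting every point $g$ for which another point $g'$ satisfies $\|ge_1\pm g'e_1\|\le\Lambda\rho$ for some sign. The region where $ge_1$ is within $(\Lambda+2)\rho$ of $\pm a'$ has bounded total intensity. So, with probability at least $c\theta^2$, it contains exactly one point and this point lies in $\mathcal O(a')$. Such a point is not deleted.

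Within $c_2\ell/2$ of $a$ we can choose $c(\ell/\rho)^{m-1}$ unit vectors $a'\in E$ with disjoint regions. The corresponding events are independent. By (\ref{scales}), all of them fail with probability at most $\exp(-c\log^2\rho)$. A net of mesh $\rho^2\theta$ in the compact manifold of pairs $(E,a)$ has size polynomial in $1/\rho$. So some realization succeeds on the whole net. For small $\rho$, a point that fits $E$ well also fits every subspace within $\rho^2\theta$ of $E$. This proves (ii). \qed

\medskip
The norms on $\R^n$ form a complete metric space under the distance $\max_{\|x\|=1}|\log J(x)-\log\tilde J(x)|$.

\begin{thm}\label{lower}
There is a residual set of norms for which
$$\dim Z_A(\alpha)\ge d(\alpha)$$
for every $A$ of rank $m$ and every $\alpha\in(2/(m+1),1]$. For each of these norms and almost every $A$, equality holds for all such $\alpha$.
\end{thm}
{\it Proof} By (\ref{white}) we may identify the data space with $E={\rm Im}A^T$ and $A$ with $P_E$. Fix rational numbers $\beta\in(2/(m+1),1]$ and $s\in(0,d(\beta))$, and an integer $j\ge1$. Let $\mathcal N$ be the set of norms for which some $\ell<1/j$ has the following property. For every $E$, each ball of radius $\ell$ in the unit sphere of $E$ contains an $(\ell,s)$-plate on which $\Err_A(b,\delta)\ge\delta^\beta$ for some $\delta<1/j$.

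By Lemma \ref{cantor}, a norm belonging to all these countably many sets has $\dim Z_A(\beta)\ge d(\beta)$ for all rational $\beta$. Monotonicity of $Z_A$ and continuity of $d$ extend this to all $\alpha$. So it suffices to show that $\mathcal N$ has dense interior.

Choose $\alpha\in(2/(m+1),\beta)$ with $s<d(\alpha)$, and use the scales (\ref{scales}). Let $J_0$ be a norm whose unit sphere is smooth with positive curvature. Such norms are dense \cite{Sch}. Constants may now depend on $J_0$.

{\it Step 1: the perturbed norm.} For $g\in O(n)$, let $z_g$ be the positive multiple of $ge_1$ on the dual unit sphere of $J_0$. Let $u_g$ satisfy $J_0(u_g)=1$ and $\nabla J_0(u_g)=z_g$. The correspondence $ge_1\mapsto u_g$ is bi-Lipschitz. Put
$$D_g=\{z\in W_g^\perp\colon\langle z,u_g\rangle=1+\rho^2,\ \|z-z_g\|\le\rho\}.$$
For small $\rho$ this disc spans $W_g^\perp$. With $\mathcal G$ from Lemma \ref{fit}, define the norm
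$$J(x)=\max\Big\{J_0(x),\ \max_{g\in\mathcal G}\max_{z\in D_g}|\langle z,x\rangle|\Big\}.$$
It tends to $J_0$ as $\rho\to0$. If $J_0(x)=1$ and $z\in D_g$, positive curvature gives
$$\langle z,x\rangle\le1-c\|x-u_g\|^2+\rho\|x-u_g\|+\rho^2.$$
So $\pm D_g$ changes the norm only in directions within $C\rho$ of $\pm u_g$. Also $1\le J_0(u_g+w)\le1+C\|w\|^2$ for small $w\in W_g$, since $W_g\perp z_g$. Choosing $\Lambda$ large and $c_0$ small, we obtain
\begin{equation}\label{face}
J(u_g+w)=1+\rho^2=\langle z,u_g+w\rangle\quad(g\in\mathcal G,\ z\in D_g,\ w\in W_g,\ \|w\|\le c_0\rho).
\end{equation}

{\it Step 2: the faces consist of unique solutions.} Let $g\in\mathcal G$ fit $E$. If $c_1$ is small, a multiple $z\in E$ of the vector in Lemma \ref{fit}(i) lies in the relative interior of $D_g$. By (\ref{kkt}) and (\ref{face}), $x=u_g+w$ is a solution for the datum $P_Ex$. If $\tilde x$ is another solution, the linear function $\langle\cdot,\tilde x\rangle$ attains its maximum $1+\rho^2$ over $D_g$ at $z$, and so is constant on $D_g$. Hence $\tilde x-x\in W_g$. Since $P_E$ is injective on $W_g$, we get $\tilde x=x$.

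The triples $(E,g,w)$ under consideration form a compact set. So for every norm $\tilde J$ in some neighborhood of $J$, all solutions for the datum $P_E(u_g+w)$ lie within $c_0\rho/8$ of $u_g+w$. Otherwise a limit would give a second solution for $J$. We show that this neighborhood lies in $\mathcal N$ when $\rho$ is small.

{\it Step 3: the plates.} For $g\in\mathcal G$ fitting $E$, consider the ellipsoid
$$\{P_E(u_g+w)\colon w\in W_g,\ \|w\|\le c_0\rho/2\}.$$
It lies in a bounded part of the hyperplane $\langle z,\cdot\rangle=1+\rho^2$ of $E$, so its radial projection onto the sphere is bi-Lipschitz. Let $\Pi_g$ be its image, and let $\nu$ be the image of its uniform measure. By Lemma \ref{fit}(i),
$$\nu(B_t(a))\le C\min\{1,t/\rho\}^{m-2}\min\{1,t/(\rho\theta)\}.$$
The right side divided by $t^s$ is largest at $t=\rho$ or $t=\rho\theta$. There it equals $C\rho^{-s}$ and $C\theta^{m-2}\rho^{-s/\alpha}$, respectively. For small $\rho$, the first is below $\ell^{1-m}$ because $s<m+1-2/\alpha$, and the second is below $\ell^{1-m}$ because $s<m-4+3\alpha$. So $\Pi_g$ is an $(\ell,s)$-plate.

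There is $w^*\in W_g$ with $\|w^*\|=c_0\rho/2$ and $\|P_Ew^*\|\le C\rho\theta$. By Step 2, the $\tilde J$-solutions for $P_E(u_g+w)$ and $P_E(u_g+w+w^*)$ are at least $c_0\rho/4$ apart. Put $\delta=C\rho\theta=C\rho^{1/\alpha}$. For small $\rho$ we have $\delta<1/j$ and, since $\beta>\alpha$,
$$\Err_A(b,\delta)\ge c\rho\ge\delta^\beta\quad\mbox{for all }b\in\Pi_g.$$

Finally, let $b\in E$ be a unit vector and let $\bar x$ be its $J_0$-solution. Then $\nabla J_0(\bar x)\in E$. Apply Lemma \ref{fit}(ii) to the unit vector $a$ in this direction. It gives $g\in\mathcal G$ fitting $E$, with $u_g$ within $Cc_2\ell$ of $\bar x/J_0(\bar x)$. If $c_2$ and $\rho$ are small, then $\Pi_g\subset B_\ell(b)$. Hence $\tilde J\in\mathcal N$. The assertion about equality follows from Theorem \ref{upper}. \qed

\medskip
\noindent{\bf Remark 3.3.} The two branches of $d$ correspond to two ways of covering a plate: by balls whose radius is its thickness, or by a single ball. Using Baire category to attain a bound on a spectrum of exponents is familiar from function spaces \cite{Jaf}. Here the perturbation must preserve convexity and work for all matrices at once.

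\section{Applications}
\subsection{Polyhedral norm optimization}
The $\ell_1$ and $\ell_\infty$ norms are polyhedral. So are the weighted sorted $\ell_1$ norms and the analysis norms $\|D^T\cdot\|_1$ with $D^T$ injective. Their unique solutions are always sharp \cite{HKS}, but sharpness alone does not give the size of the constant. Theorems \ref{law} and \ref{cubic} do.

\begin{cor}
For each of these norms, $\E_J\|T_A(b)\|_F^2=(m-1)(n-m+1)$. For uniform $A\in\V$, every $b\ne0$ and every $t\ge1$,
$$ct^{-3}\le\Prob(\|S_A'(b)\|>t)\le Ct^{-3}.$$
\end{cor}
In particular, no choice of weights or dictionary changes the law of the singular values of $T_A(b)$ under $\Prob_J$.

\subsection{Nuclear norm and group sparse optimization}
For these norms a unique solution need not be sharp, and the linear rate can fail \cite{HKS,NPV}. Lemma \ref{rice} and Theorem \ref{law}, together with the characterization in \cite{NPV}, give the following.

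\begin{cor}
Let $J$ be the nuclear norm or an $\ell_1/\ell_2$ norm on a space of dimension $n$. For almost every $(A,b_0)$, the solution of $(P_J)$ is unique and satisfies (\ref{npv}). Every mean $\E_J\Psi(T_A(b))$ as in Theorem \ref{law} is at most the corresponding mean for the $\ell_1$ norm on $\R^n$.
\end{cor}

\subsection{Analysis, conic and semidefinite gauge optimization}
Total variation has a kernel, and gauges with a conic constraint take the value $+\infty$. An example of the latter is $\langle C,X\rangle$ on the positive semidefinite cone, with $C\succeq0$. These cases reduce locally to (\ref{R}).

\begin{cor}
Let $J$ be any lower semicontinuous gauge, and put
$$\Omega_A=\{b\in{\rm int}A({\rm dom}J)\colon\varphi_A(b)>0\}.$$
For almost every $A$ with $\{J=0\}\cap{\rm Ker}A=\{0\}$, the mapping $S_A$ is differentiable at almost every $b\in\Omega_A$, and the conclusions of Theorem \ref{upper} hold for $Z_A(\alpha)\cap\Omega_A$.
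\end{cor}
{\it Proof} For each integer $R\ge1$, let $J_R$ be the gauge of ${\rm cl\,conv}(B\cup R^{-1}\mathbb B)\cap R\mathbb B$. It satisfies (\ref{R}). The kernel condition gives $J(x)+\|Ax\|\ge\epsilon\|x\|$ for some $\epsilon>0$. Near $b\in\Omega_A$, the convex function $\varphi_A$ is Lipschitz and bounded away from zero. So solutions exist for all $b'$ near $b$. For some $R$, each such solution $x'$ has $\|x'\|\le RJ(x')$ and a subgradient $z\in\partial J(x')\cap{\rm Im}A^T$ with $\|z\|\le R$. Then $z\in\partial J_R(x')$, so $x'$ is also a solution for $J_R$. Apply Lemma \ref{rice}(i) and Theorem \ref{upper} to the countably many gauges $J_R$. \qed

\section{Conclusion}
Under random measurements, robust recovery with a gauge obeys laws that require neither sharpness nor any structure of the regularizer. Polyhedral gauges share one distribution of tangential sensitivity, which dominates all others. Noise amplification has a cubic tail at every noise level. The optimal bound on the dimension of the data with exponent at most $\alpha$ is $d(\alpha)$. These results measure the set of bad data; for a prescribed matrix and signal, criteria such as (\ref{npv}) are still needed. We have not determined how the best constant in Theorem \ref{cubic} depends on $n$ and $R$, nor whether $\sup_{\delta>0}\Err_A(b,\delta)/\delta$ also has a cubic tail.

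\end{document}
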